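# Nearly Minimax Regret for Linearly $Q^\pi$-Realizable and Semiparametric MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reinforcement learning when the action values of every policy are linear in $d$ known features, up to an arbitrary state-dependent baseline at some of the $H$ steps. The optimal regret has remained open even without baselines, which is the standard setting of linear $Q^\pi$-realizability. Let the total reward lie in $[0,1]$, and let the baseline-free steps divide the horizon into blocks of lengths $L_1,\dots,L_K$. We prove that the minimax regret over $T$ episodes is $\tilde\Theta\big(d\sqrt{T\sum_kL_k^2}\big)$ once $T$ exceeds a polynomial in $d$ and $H$. Linearly $Q^\pi$-realizable MDPs therefore have the same rate as linear MDPs, $d\sqrt{HT}$. If only the advantage functions are linear, the rate is $dH\sqrt T$. Our algorithm needs no simulator, but it is not computationally efficient.

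## 1 Introduction

In episodic reinforcement learning, a learner repeatedly acts for $H$ steps in an unknown Markov decision process (MDP). Large state spaces require it to generalize through features. The best understood model is the *linear MDP* (Jin et al., 2020), whose transitions and rewards are linear in $d$ features. With total reward in $[0,1]$, its minimax regret is $\tilde\Theta(d\sqrt{HT})$ for large $T$ (Zhou et al., 2021; Agarwal et al., 2023; He et al., 2023).

A weaker assumption is **linear $Q^\pi$-realizability**, which asks only that every policy have linear action values (Du et al., 2020; Lattimore et al., 2020). Weisz et al. (2023) proved that this model can be learned online from polynomially many episodes. Their sample complexity exceeds that of linear MDPs by a factor $d^5H^7$.

Even this assumption requires a model for the value of each state, although decisions depend only on differences between actions. We therefore consider the **semiparametric model**

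$$
Q_h^\pi(s,a)=b_h^\pi(s)+\phi(s,a)^\top\theta_h^\pi\qquad\text{for every policy }\pi, \tag{1}
$$

where the baseline $b_h^\pi$ is an arbitrary function. We call step $h$ a *checkpoint* if its baseline is known to vanish.

**Motivating Examples.**

- *Linear action values.* If every step is a checkpoint, (1) is linear $Q^\pi$-realizability.
- *Linear advantages.* With no checkpoints, only advantages are modeled. This is the approach of compatible function approximation (Sutton et al., 1999) and of dynamic treatment regimes (Murphy, 2003; Robins, 2004).
- *Control of an unknown drift.* Let $P_h(\cdot\mid s,a)=P_h^0(\cdot\mid s)+\phi(s,a)^\top\mu_h(\cdot)$, with mean rewards of the same form. Then (1) holds for any $P_h^0$. A step whose drift terms vanish is a checkpoint.

### 1.1 Research Questions

- **Q1.** Does linear $Q^\pi$-realizability allow the same regret rate as a linear MDP?
- **Q2.** By how much do unrestricted baselines increase the optimal regret?

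Optimal algorithms for linear MDPs use the fact that every Bellman backup is linear. Under (1), the backup of an incorrect parameter can be nonlinear. We must therefore (C1) test for nonlinearity without paying for these tests in the leading term, and (C2) make progress at many steps simultaneously.

### 1.2 Result Overview and Contribution

Let $\mathcal L=\sum_kL_k^2$, where the $L_k$ are the lengths of the blocks between checkpoints.

- **Lower bound:** For every arrangement of checkpoints, regret $\Omega(d\sqrt{\mathcal LT})$ is unavoidable.
- **Algorithm:** We prune actions until *every* remaining policy is nearly optimal, which resolves (C1). We then run an optimistic method whose stopping rule resolves (C2).
- **Regret guarantee:** The regret is $\tilde O(d\sqrt{\mathcal LT}+d^{12}H^{16})$, with no dependence on the number of states or actions.

Thus the answer to Q1 is yes. For Q2, baselines at every step cost a factor $\sqrt H$, up to logarithms.

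**Comparison with Prior Work.** For this comparison, let each reward lie in $[0,1]$. Under linear $Q^\pi$-realizability, Weisz et al. (2023) find an $\epsilon$-optimal policy in $\tilde O(d^7H^{10}/\epsilon^2)$ episodes, and they also allow misspecification. Our leading term is $\tilde O(d^2H^3/\epsilon^2)$. Ke et al. (2026) obtain regret $\tilde O(dH^3\sqrt T)$ in polynomial time when transitions are deterministic. Our leading term is the optimal $\tilde O(dH^{3/2}\sqrt T)$, with stochastic transitions. Appendix A describes the earlier techniques that we use.

### 1.3 Notations

The norm $\|\cdot\|$ is Euclidean, $\|x\|_M^2=x^\top Mx$, and $\operatorname{clip}$ is projection onto $[-1,1]$. The symbol $\lesssim$ hides absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\log(2dHT/\delta)$, where $\delta$ is the failure probability.

## 2 Setup and Preliminaries

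### 2.1 Episodic Regret Minimization

The MDP has disjoint finite state sets $\mathcal S_1,\dots,\mathcal S_H$ and finite action sets $\mathcal A(s)$. An episode produces a trajectory $\tau=(s_h,a_h,r_h)_{h\le H}$, where $s_1$ has a fixed unknown distribution. Write $G_h=\sum_{l\ge h}r_l$.

Policies are deterministic and Markov. Their value functions are $Q_h^\pi$ and $V_h^\pi$, with $V_{H+1}^\pi=0$. Let $J(\pi)=\mathbb E^\pi G_1$ and $J^\star=\max_\pi J(\pi)$. A learner that plays $\pi_1,\dots,\pi_T$ has regret

$$
\operatorname{Reg}(T)=\sum_{t\le T}\big(J^\star-J(\pi_t)\big).
$$

### 2.2 Our Setup: Semiparametric MDPs

The learner knows the feature map $\phi$ and indices $1=h_1<\dots<h_K<h_{K+1}=H+1$. Block $k$ consists of steps $h_k,\dots,h_{k+1}-1$ and has length $L_k=h_{k+1}-h_k$. Note that $H\le\mathcal L\le H^2$.

**Assumption 1 (Boundedness).** Rewards are nonnegative and sum to at most one along every feasible path, from any starting state.

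**Assumption 2 (Realizability).** Equation (1) holds for all $\pi$ and $h$, and $b_h^\pi\equiv0$ for $h\in\{h_2,\dots,h_K\}$. Moreover, $\|\phi(s,a)\|\le1$ and $\|\theta_h^\pi\|\le\sqrt d$.

The norm bounds lose no generality. At a step with a baseline, subtract one action's feature from all features of the same state. Then $|\phi^\top\theta_h^\pi|\le1$ at every step. Within the span of the features, John's theorem gives coordinates in which their symmetric convex hull lies between the balls of radii $d^{-1/2}$ and $1$. Both bounds hold in these coordinates.

**An initial checkpoint.** For the upper bound, we prepend a step with one state, one action, zero reward and feature $e_1$. Its action value $J(\pi)$ is linear in $e_1$. After renumbering, $h_1=1$ is also a checkpoint. This at most doubles $H$ and at most quadruples $\mathcal L$.

**Restrictions.** A *restriction* $\mathcal M'$ replaces each $\mathcal A(s)$ by a nonempty subset. It inherits both assumptions. Its *spread* is $\max_\pi J(\pi)-\min_\pi J(\pi)$, taken over the policies of $\mathcal M'$.

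### 2.3 Block Residuals

Fix a restriction. Let $\pi^\star$ be optimal at all of its states, with values $Q^\star,V^\star$ and parameter $\theta^\star$. For $\theta=(\theta_h)_{h\le H}$, let $\pi_\theta$ maximize $\phi(s,a)^\top\theta_h$ over the allowed actions, with fixed tie-breaking. Define

$$
\phi_h=\phi(s_h,a_h),\qquad D_h(\tau,\rho)=\phi(s_h,\rho(s_h))-\phi_h,\qquad I_k=\{h\le H:h_k<h\le h_{k+1}\}.
$$

Let $R_k$ be the reward collected in block $k$. With the convention $\phi_{H+1}^\top\theta_{H+1}=0$, the *block residual* is

$$
E_k(\tau,\theta)=R_k+\phi_{h_{k+1}}^\top\theta_{h_{k+1}}-\phi_{h_k}^\top\theta_{h_k}+\sum_{h\in I_k}D_h(\tau,\pi_\theta)^\top\theta_h. \tag{2}
$$

At $\theta^\star$, the $h$-th summand equals $V_h^\star(s_h)-Q_h^\star(s_h,a_h)$, because the baseline cancels. Hence

$$
E_k(\tau,\theta^\star)=\zeta_k^{\pi^\star},\qquad\text{where}\quad
\zeta_k^\rho=\sum_{h=h_k}^{h_{k+1}-1}\big(r_h+V_{h+1}^\rho(s_{h+1})-Q_h^\rho(s_h,a_h)\big). \tag{3}
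$$

This is a sum of martingale differences under every behavior policy. On a trajectory of $\pi_\theta$, the terms $D_h$ vanish and

$$
\sum_kE_k(\tau,\theta)=G_1-e_1^\top\theta_1. \tag{4}
$$

**Challenge: incorrect parameters.** For an incorrect $\theta$, small mean residuals under earlier policies need not imply a small mean residual under $\pi_\theta$. When this implication fails, we will extract a linear constraint that $\theta^\star$ satisfies and $\theta$ violates. The noise variance of that constraint is at most $H$ times the spread per episode. A small spread therefore makes these tests almost free.

## 3 Lower Bounds

**Proposition 1 (Lower bound).** Let $d\ge4$, fix any block lengths, and let $T\ge d^2\mathcal L$. There is a finite family of MDPs, sharing one feature map and satisfying Assumptions 1 and 2, with the following property. For any algorithm, a uniformly random member of the family, and every $t\le T$,

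$$
\mathbb E\big[J^\star-\text{return of episode }t\big]\ge\frac d{40}\sqrt{\frac{\mathcal L}T}.
$$

In particular, some member forces expected regret at least $d\sqrt{\mathcal LT}/40$.

**Discussion.** The baseline allows a state to carry a reward-relevant bit that the learner cannot decode. All decisions in block $k$ then act through one noisy reward, so the block behaves like a linear bandit of dimension about $dL_k$. When every $L_k=1$, this recovers the known rate for linear MDPs.

## 4 Algorithm

**Roadmap.** We first give an optimistic method whose regret improves as the spread decreases. We then use that method to construct a restriction of small spread that keeps every optimal action.

For a sufficiently large absolute constant $C_0$, set

$$
\iota=\lceil C_0\log(2dHT/\delta)\rceil,\quad N=d\iota,\quad\varepsilon_0=\frac1{16dH^2T},\quad m_0=2^{10}H^5N^3,\quad\gamma_k=5\iota\sqrt{dL_k}.
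$$

Let $\Theta$ be an $\varepsilon_0$-net of the ball of radius $\sqrt d$ in $\mathbb R^d$, contained in that ball, with $|\Theta|\le e^N$. All procedures stop after $T$ episodes in total. If a candidate set becomes empty, the learner plays arbitrarily.

### 4.1 Optimism in an MDP of Small Spread

Fix an anchor policy $\pi_0$ of the restriction. Summarize block $k$ by the vector

$$
z_k(\tau)=\Big(R_k,\ \big(\phi_h,\ \phi(s_h,\pi_0(s_h))\big)_{h\in\{h_k\}\cup I_k}\Big),
$$

whose dimension is at most $5dL_k$.

Each round computes scales $\sigma_1,\dots,\sigma_K$. When a batch $\mathcal B$ of $m$ episodes is used for block $k$, we write

$$
\mathcal B[F]=\frac1{\sigma_k\sqrt m}\sum_{\tau\in\mathcal B}F(\tau).
$$

A stored batch keeps the values of $m$ and $\sigma_k$ from its own round.

**Algorithm 1: `OPT`$(\mathcal M',\kappa)$.** Start with $\mathcal P=\Theta^H$ and an empty list of batches for each block. Repeat the following round.

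1. **Optimism.** Choose $\theta\in\mathcal P$ maximizing $v=e_1^\top\theta_1$. Play $\pi=\pi_\theta$ throughout the round.

2. **Variance estimation.** Collect $m_0$ pilot episodes. Let $\hat W_k$ be the minimum over $\vartheta\in\Theta$ of their average of $(G_{h_k}-\operatorname{clip}(\phi_{h_k}^\top\vartheta))^2$. With $\hat W_{K+1}=0$, set
$$
\sigma_k^2=2(\hat W_k-\hat W_{k+1})_++4/H+2^{10}\kappa H^3N^2.
$$

3. **Testing.** In stages $m=m_0,2m_0,4m_0,\dots$, collect $\iota$ fresh batches of size $m$. Let $\hat J$ be the stage's average return. Flag block $k$ if one of these batches has $|\mathcal B[E_k(\cdot,\theta)]|>\gamma_k$. Stop testing when the stage's flagged set $\mathcal F$ is nonempty and either $m=m_0$ or
$$
v-\hat J\le\frac{1+6\iota\sum_{k\in\mathcal F}\gamma_k\sigma_k}{\sqrt m}. \tag{5}
$$

4. **Update.** For each $k\in\mathcal F$, take a batch $\mathcal B$ that flagged it. Let $\mathcal B_i$ be the batches already stored for this block, and put
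$$
x=\mathcal B[z_k],\qquad x_i=\mathcal B_i[z_k],\qquad M=\varepsilon_0^2I+\sum_ix_ix_i^\top.
$$
   - **(a)** If $\|x\|_{M^{-1}}>1$, store $\mathcal B$. Remove from $\mathcal P$ every $\theta'$ with $|\mathcal B[E_k(\cdot,\theta')]|>\sqrt\iota$.
   - **(b)** Otherwise, let $c_i=x_i^\top M^{-1}x$ and $\mathcal Z[F]=\mathcal B[F]-\sum_ic_i\mathcal B_i[F]$. Compute $\nu_h=\mathcal Z[D_h(\cdot,\pi)]$ for $h\in I_k$, and choose $h$ maximizing $|\nu_h^\top\theta_h|$. Remove every $\theta'$ with $\sqrt{L_k}\,|\nu_h^\top\theta'_h|>1$.

**Rationale for the Stopping Rule.** Stopping at the first flag might update only one block while paying for errors in all of them. Rule (5) waits until the flagged blocks account for the regret of the round. Each block can be updated only $\tilde O(dL_k)$ times.

**Proposition 2 (Performance of `OPT`).** Suppose $\mathcal M'$ has spread at most $\kappa\in(0,1]$. With probability at least $1-\delta/(4T)$, the following holds for all $n\le T$. The first $n$ episodes use at most $7HN$ policies, and their regret against the best policy of $\mathcal M'$ is

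$$
\lesssim\iota^5\Big(d\sqrt{\mathcal Ln\,(1+\kappa Kd^2H^3)}+d^4H^6\Big).
$$

The same holds if all rewards are negated.

### 4.2 Pruning to Small Spread

Set

$$
\kappa_\star=\frac1{d^2H^4},\qquad\eta=\frac{\kappa_\star}{24HN^{3/2}},\qquad n_0=\Big\lceil\frac{C_1\iota^{10}d^4H^5}{\eta^2}\Big\rceil,
$$

where $C_1$ is a sufficiently large absolute constant. The subroutine `SOLVE` runs `OPT` for $n_0$ episodes with $\kappa=1$, treating the whole horizon as one block. It returns the average return and the most frequently played policy.

**Algorithm 2: `PRUNE`.** Start with an empty list $\mathcal X_h$ for each step, and repeat.

1. Form the sets
$$
\begin{aligned}
\mathcal C_h&=\{\vartheta:\|\vartheta\|\le\sqrt d,\ |x^\top\vartheta-y|\le3\eta\text{ for all }(x,y)\in\mathcal X_h\},\\
\mathcal W_h&=\{w:\|w\|\le2\sqrt d,\ |x^\top w|\le6\eta\text{ for all }(x,y)\in\mathcal X_h\}.
\end{aligned}
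$$
Let $\mathcal M'$ allow each action that maximizes $\phi(s,\cdot)^\top\vartheta$ for some $\vartheta\in\mathcal C_h$.

2. Run `SOLVE` on $\mathcal M'$ with negated rewards, obtaining a nearly *worst* policy $\pi^-$.

3. For each $h$, choose $w_{h,1},\dots,w_{h,d}\in\mathcal W_h$ with maximal absolute determinant. Let $a_{h,i}^+(s)$ and $a_{h,i}^-(s)$ maximize and minimize $\phi(s,a)^\top w_{h,i}$ over $\mathcal A(s)$. Run $\pi^-$ for $n_0$ episodes, and let $x_{h,i}$ be the average of
$$
\phi(s_h,a_{h,i}^+(s_h))-\phi(s_h,a_{h,i}^-(s_h)).
$$

4. If $x_{h,i}^\top w_{h,i}\le\kappa_\star/(4dH)$ for all $(h,i)$, return $\mathcal M'$.

5. Otherwise, choose a violating pair $(h,i)$. Let $\mathcal M^\pm$ force $\pi^-$ before step $h$, force $a_{h,i}^\pm$ at step $h$, and allow all original actions afterward. Let $y$ be the value returned by `SOLVE` on $\mathcal M^+$ minus that returned on $\mathcal M^-$. Add $(x_{h,i},y)$ to $\mathcal X_h$.

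**Proposition 3 (Performance of `PRUNE`).** Let $T_0=4HNn_0=\tilde O(d^{12}H^{16})$, and suppose $T\ge T_0$. With probability at least $1-\delta/2$, `PRUNE` stops within $T_0$ episodes, and its output contains an optimal policy and has spread at most $\kappa_\star$.

**Computational Efficiency.** Step 1 of `OPT` searches an exponentially large set. Our guarantees concern only the number of interactions.

## 5 Upper Bounds and Near-Optimality

The full algorithm runs `PRUNE` and then runs `OPT`$(\mathcal M',\kappa_\star)$ on its output.

**Theorem 1 (High-probability regret bound).** Under Assumptions 1 and 2, with probability at least $1-\delta$,

$$
\operatorname{Reg}(T)=\tilde O\big(d\sqrt{\mathcal LT}+d^{12}H^{16}\big).
$$

**Discussion.** The required spread does not shrink with $T$, so pruning contributes only to the additive term. We have not optimized its exponents. Taking $\delta=1/T$ and applying Proposition 1 gives the minimax rate.

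**Corollary 1 (Minimax regret).** For $d\ge4$ and $T\ge d^{22}H^{31}$, the minimax expected regret is $\tilde\Theta(d\sqrt{\mathcal LT})$. In particular:

| Model | Minimax regret |
|---|---|
| Linear $Q^\pi$ for all policies | $\tilde\Theta(d\sqrt{HT})$ |
| A checkpoint every $L$ steps | $\tilde\Theta(d\sqrt{LHT})$ |
| Linear advantages for all policies | $\tilde\Theta(dH\sqrt T)$ |

The uniform mixture of the played policies is $\epsilon$-optimal after $\tilde O(d^2\mathcal L/\epsilon^2+d^{12}H^{16}/\epsilon)$ episodes. Proposition 1 applies to the last episode alone, so the leading term is also necessary for expected error $\epsilon$, when $\epsilon$ is small.

**Normalization and General Scales.** If each reward lies in $[0,1]$, rescaling multiplies the upper bounds by $H$. For linear $Q^\pi$, the resulting rate $d\sqrt{H^3T}$ matches the linear-MDP lower bound (Zhou et al., 2021). For linear advantages, the rate $dH^2\sqrt T$ is also tight. To see this, run our one-block construction on the first half of the horizon and pay its final reward at every remaining step.

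## 6 Conclusion

We determined the minimax regret of all-policy linear realizability, up to logarithms and for large $T$, for every arrangement of baselines. Dropping linearity of the transitions does not change the rate. Dropping linearity of the state values as well costs a factor $\sqrt H$. It remains open to attain these rates in polynomial time, with a small additive term, or with a guarantee under misspecification.

# Supplementary Materials

## A Additional Discussion of Related Work

**Linear $Q^\pi$-Realizability.** Early algorithms require a simulator (Lattimore et al., 2020; Yin et al., 2022). The closest work is Weisz et al. (2023), from which we take two ideas. One is to obtain additional linear functions as differences of policy values; Lemma 2 is a pathwise version with a variance bound. The other is to shrink the parameter set when a linearity test fails. Mhammedi (2024) gives an oracle-efficient online method, and Zheng (2026) treats offline learning under coverage.

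**Semiparametric Models.** Identity (3) is a blockwise form of the regret-function identity of Murphy (2003) and Robins (2004). In bandits, Greenewald et al. (2017) and Kim (2026) remove a baseline by measuring effects against a fixed anchor action. Lemma 2 uses this device at each step inside a block.

**Optimism and Variance.** Optimistic elimination follows Jiang et al. (2017) and Zanette et al. (2020). Playing a policy until its predicted value is refuted appears in Dong et al. (2020). Variance weighting, the law of total variance, and the separation of optimal-value noise from a smaller remainder are established tools (Azar et al., 2017; Zhou et al., 2021; He et al., 2023). The bases in `PRUNE` are barycentric spanners (Awerbuch and Kleinberg, 2008). Our additions are the reduction to small spread and the stopping rule (5).

**Lower Bounds.** We combine the standard hypercube argument (Lattimore and Szepesvári, 2020, Chapter 24) with randomly labeled states, a device also used by Foster et al. (2022).

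## B Proof of Proposition 1

**Construction.** Let

$$
d'=d-2,\qquad p_k=L_k^2/\mathcal L,\qquad\epsilon_k=\frac1{4\sqrt{p_kT}}.
$$

The condition on $T$ gives $d'L_k\epsilon_k\le1/2$. The unknown parameters are sign vectors $\omega_{k,i}\in\{\pm1\}^{d'}$, for $k\le K$ and $i\le L_k$.

Each episode is *active* in exactly one block. An episode that has not yet been active enters a state $\mathrm{start}_k$ at step $h_k$ with probability $p_k/\sum_{l\ge k}p_l$. Otherwise it spends block $k$ in waiting states. After its active block, it stays in finished states. Each step has one waiting state and one finished state, each with one action and zero reward. Block $k$ is thus active with probability $p_k$.

Active states have action set $\{\pm1\}^{d'}$. The $i$-th action $a_i$ in the active block generates a bit $y_i\in\{\pm1\}$ with

$$
\mathbb E[y_i\mid y_{i-1},a_i]=\frac{i-1}i\,y_{i-1}+\frac{L_k\epsilon_k}i\langle a_i,\omega_{k,i}\rangle, \tag{6}
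$$

where $y_0=0$. The right side lies in $[-1,1]$.

For $i<L_k$, the reward is zero and the next state is $\chi_{k,i}(y_i,u)$. Here $u$ is a fresh uniform element of $\{1,\dots,U\}$, with $U=5HT^2$, and $\chi_{k,i}$ is a bijection onto a fixed set of $2U$ state names. For $i=L_k$, the reward is $(1+y_i)/2$. The family consists of all choices of $\omega$ and $\chi$.

**Realizability.** Give active pairs the feature $(a/\sqrt{2d'},1/\sqrt2,0)$, waiting states the feature $(0,0,1)$, and finished states the feature $0$.

Fix a policy. Its expected remaining reward given $y_i=\pm1$ is a number $\bar V_\pm\in[0,1]$ that does not depend on the current state. By (6), its action value is affine in $a$, with the state-independent slope

$$
\frac{\bar V_+-\bar V_-}2\cdot\frac{L_k\epsilon_k}i\,\omega_{k,i}.
$$

So (1) holds. At step $h_k$ there is only one active state. The last two feature coordinates represent its intercept and the value of the waiting state, so no baseline is needed there. The squared parameter norm is at most $1/8+2+1\le d$.

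**Regret identity.** By (6), the process $iy_i-L_k\epsilon_k\sum_{j\le i}\langle a_j,\omega_{k,j}\rangle$ is a martingale under any strategy. The expected reward in active block $k$ is therefore

$$
\frac12+\frac{\epsilon_k}2\,\mathbb E\sum_i\langle a_i,\omega_{k,i}\rangle.
$$

Each action coordinate that disagrees with $\omega$ costs exactly $\epsilon_k$.

**Information.** Draw all indices $u$ in advance. With probability at least $1-HT^2/U=4/5$, no index repeats at any step. Condition on this event.

Because the bijections are uniform, each observed name is uniform among the unused names, whatever the bits are. The names thus act as independent randomness. Given the observed history, the reward in block $k$ is Bernoulli with mean

$$
\frac12+\frac{\epsilon_k}2\sum_i\langle a_i,\omega_{k,i}\rangle\in[1/4,3/4].
$$

Condition also on episode $t$ being active in block $k$, which is independent of the past. Flipping one coordinate of $\omega$ in that block changes each of the block's reward means by $\epsilon_k$. By the chain rule, the KL divergence between the two laws of the observations preceding the $t$-th terminal reward is at most

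$$
Tp_k\cdot\tfrac{16}3\epsilon_k^2=\tfrac13.
$$

Pinsker's inequality bounds their total variation distance by $1/2$. Averaged over $\omega$, the corresponding action coordinate is therefore wrong with probability at least $1/4$. The expected regret of episode $t$ is at least

$$
\frac45\sum_kp_k\frac{d'L_k\epsilon_k}4=\frac{d'}{20}\sqrt{\frac{\mathcal L}T}\ge\frac d{40}\sqrt{\frac{\mathcal L}T}.\qquad\blacksquare
$$

## C Proof of Proposition 2

All policies and optimal values in this section belong to $\mathcal M'$. About the rewards, we use only that they share a sign and that $\sum_h|r_h|\le1$. The proof thus covers negated rewards.

### C.1 Auxiliary Lemmas

Write $Pf(s,a)$ for the expectation of $f$ at the next state.

**Lemma 1 (Small spread gives small variance).** Let $\pi,\rho,\rho'$ be policies, let $f_l=V_l^\rho-V_l^{\rho'}$, and let $I\subseteq\{2,\dots,H\}$. Then

$$
\xi=\sum_{l\in I}\big(f_l(s_l)-Pf_l(s_{l-1},a_{l-1})\big)
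$$

satisfies $|\xi|\le2H$, $\mathbb E^\pi\xi=0$ and $\mathbb E^\pi\xi^2\le H\kappa$.

*Proof.* Let $V^{\min}$ be the value of a policy that is worst at every state. Then $|f_l|\le V_l^\star-V_l^{\min}\le1$.

Consider two policies that follow $\pi$ before step $l$ and then follow the best and the worst policy, respectively. Their values differ by $\mathbb E^\pi[(V_l^\star-V_l^{\min})(s_l)]$, which is therefore at most $\kappa$. Hence $\mathbb E^\pi f_l(s_l)^2\le\kappa$. The summands of $\xi$ are martingale differences, so their variances add. ∎

**Lemma 2 (Pathwise linearity).** For every $h\in I_k$ and policy $\rho$, there are a vector $u$ with $\|u\|\le3\sqrt{dH}$ and a variable $\xi_h^\rho$ of the form in Lemma 1 such that, on every trajectory,

$$
D_h(\tau,\rho)^\top\theta_h^\star=z_k(\tau)^\top u+\xi_h^\rho(\tau).
$$

Both depend on $\rho$ only through its rule at step $h$.

*Proof.* Let $\rho^1$ and $\rho^0$ follow $\pi_0$ before step $h$ and $\pi^\star$ after it. At step $h$, let them follow $\rho$ and $\pi_0$, respectively. Put

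$$
f_l=V_l^{\rho^1}-V_l^{\rho^0},\qquad F_l=Q_l^{\rho^1}-Q_l^{\rho^0}=Pf_{l+1},\qquad w_l=\theta_l^{\rho^1}-\theta_l^{\rho^0}.
$$

Let $\xi_h^\rho$ be the sum in Lemma 1 over $h_k<l\le h$. For $l<h$ we have $f_l(s)=F_l(s,\pi_0(s))$. Rearranging the sum gives

$$
\begin{aligned}
f_h(s_h)-\xi_h^\rho
&=F_{h_k}(s_{h_k},a_{h_k})+\sum_{h_k<l<h}\big(F_l(s_l,a_l)-F_l(s_l,\pi_0(s_l))\big)\\
&=\phi_{h_k}^\top w_{h_k}+\sum_{h_k<l<h}\big(\phi_l-\phi(s_l,\pi_0(s_l))\big)^\top w_l.
\end{aligned}
$$

The second line holds because $h_k$ is a checkpoint and the other baselines cancel. Also, $f_h(s)=Q_h^\star(s,\rho(s))-Q_h^\star(s,\pi_0(s))$, so

$$
D_h(\tau,\rho)^\top\theta_h^\star=f_h(s_h)+\big(\phi(s_h,\pi_0(s_h))-\phi_h\big)^\top\theta_h^\star.
$$

These identities define $u$. It has at most $2H$ nonzero subvectors, each of norm at most $2\sqrt d$. ∎

**Lemma 3 (Counting).** Let $n\le T$ and $R=(2dHT)^{10}$, and suppose all vectors below have norm at most $R$.

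(a) Let $x_1,\dots,x_n\in\mathbb R^p$ and $M_i=\lambda I+\sum_{l<i}x_lx_l^\top$, with $\lambda\ge R^{-2}$. If $\|x_i\|_{M_i^{-1}}>1$ for all $i$, then $n<p\iota$.

(b) Let $x_i,w_i\in\mathbb R^d$ for $i\le n$. If $|x_l^\top w_i|\le1$ for $l<i$ and $|x_i^\top w_i|>\sqrt N$ for all $i$, then $n<N$.

*Proof.* In (a), each vector more than doubles the determinant. Thus $2^n<(1+TR^4)^p\le2^{p\iota}$.

In (b), take $\lambda=R^{-2}$. For $i\le N$ we have $\|w_i\|_{M_i}^2\le i\le N$, so Cauchy–Schwarz gives $\|x_i\|_{M_i^{-1}}>1$. If $n\ge N$, the first $N$ vectors contradict (a). ∎

The next lemma lets us test an incorrect parameter without controlling the variance of its residual.

**Lemma 4.** Let $X_1,\dots,X_m$ be i.i.d. with mean $\mu$ and $|X_i|\le b$. Then $\mathbb P(\sum_iX_i\ge m\mu-16b)\ge1/4$.

*Proof.* Let $s^2$ be the variance. If $s\sqrt m\le8b$, use Chebyshev's inequality. Otherwise, the Berry–Esseen theorem bounds the distance between the distribution function of the standardized sum and the normal one by

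$$
\frac{\mathbb E|X_1-\mu|^3}{s^3\sqrt m}\le\frac{2b}{s\sqrt m}<\frac14.
$$

Hence $\mathbb P(\sum_iX_i\ge m\mu)\ge1/4$. ∎

### C.2 Good Events and Correctness

Every batch satisfies

$$
\sigma_k\sqrt m\ge64H^2N^{3/2},\qquad\|\mathcal B[F]\|\le\sqrt{HT}\,\sup_\tau\|F(\tau)\|. \tag{7}
$$

For a round with parameter $\theta$ and policy $\pi$, write $\mu_k=\mathbb E^\pi E_k(\tau,\theta)$.

**Lemma 5 (Good event).** With probability at least $1-\delta/(4T)$, the following hold for all completed pilots, batches and stages, and for all blocks $k$.

1. $\mathbb E^\pi(\zeta_k^{\pi^\star})^2\le\sigma_k^2$, and $\sum_k\sigma_k^2\le S:=10+2^{10}\kappa KH^3N^2$.
2. $|\mathcal B[E_k(\cdot,\theta^\star)]|\le\sqrt\iota/2$.
3. $|\mathcal B[\xi_h^\rho]|\le1/(8H\sqrt N)$ for all $h\in I_k$ and all $\rho=\pi_{\theta'}$ with $\theta'\in\Theta^H$.
4. $|\hat J-J(\pi)|\le1/\sqrt m$.
5. If $k$ is not flagged at stage $m$, then $|\mu_k|\le2\gamma_k\sigma_k/\sqrt m$.

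*Proof.* Condition on the history before the pilot, batch or stage in question. Its episodes are then i.i.d. We use Bernstein's inequality in this form: a sum of $m$ centered i.i.d. variables, bounded by $b$ and with variance at most $s^2$, exceeds $s\sqrt{2mx}+bx$ in absolute value with probability at most $2e^{-x}$.

*Item 1.* Let $W_k=\mathbb E^\pi(G_{h_k}-V_{h_k}^\pi(s_{h_k}))^2$ and $W_{K+1}=0$. Under $\pi$, the conditional mean of $G_{h_k}$ given $s_{h_k}$ is $\phi_{h_k}^\top\theta_{h_k}^\pi$. The smallest expected pilot loss over $\Theta$ therefore lies in $[W_k,W_k+\varepsilon_0^2]$. The losses lie in $[0,4]$. By Hoeffding's inequality, $|\hat W_k-W_k|\le1/H$ except with probability $2e^{N-m_0/(32H^2)}\le2e^{-N}$.

Under $\pi$, we have $G_{h_k}-V_{h_k}^\pi(s_{h_k})=\sum_{l\ge k}\zeta_l^\pi$, and these terms are orthogonal. Hence $\mathbb E^\pi(\zeta_k^\pi)^2=W_k-W_{k+1}$. The difference $\zeta_k^{\pi^\star}-\zeta_k^\pi$ has the form in Lemma 1, so

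$$
\mathbb E^\pi(\zeta_k^{\pi^\star})^2\le2(W_k-W_{k+1})+2H\kappa\le\sigma_k^2.
$$

The bound on $\sum_k\sigma_k^2$ follows from $\sum_k(\hat W_k-\hat W_{k+1})_+\le W_1+2\le3$.

*Item 2.* Given item 1, apply Bernstein's inequality to (3) with $b=2H$ and $x=\iota/32$. By (7), both normalized terms are at most $\sqrt\iota/4$.

*Item 3.* There are at most $e^N$ greedy rules at step $h$. Apply Lemma 1 and Bernstein's inequality with $x=2N$ to each. Except with probability $2e^{-N}$, all of them satisfy

$$
|\mathcal B[\xi_h^\rho]|\le\frac{2\sqrt{H\kappa N}}{\sigma_k}+\frac{4HN}{\sigma_k\sqrt m}\le\frac1{16H\sqrt N}+\frac1{16H\sqrt N}.
$$

*Item 4.* Hoeffding's inequality over $\iota m$ episodes gives failure probability $2e^{-2\iota}$.

*Item 5.* On trajectories of $\pi$, we have $|E_k(\tau,\theta)|\le3\sqrt d$. Also, $48\sqrt d\le\gamma_k\sigma_k\sqrt m$ by (7). Suppose $|\mu_k|>2\gamma_k\sigma_k/\sqrt m$. Lemma 4, applied to $\operatorname{sign}(\mu_k)E_k$, shows that each batch flags $k$ with probability at least $1/4$. All $\iota$ batches miss with probability at most $(3/4)^\iota$.

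There are at most $T$ pilots, batches and stages. The total failure probability is at most $10HTe^{-\iota/32}\le\delta/(4T)$. ∎

**Lemma 6 (Progress).** Block $k$ is updated at most $6L_kN$ times.

*Proof.* By (7) and Lemma 3(a), fewer than $5L_kN$ batches are stored for block $k$.

Consider an update of type (b). Direct calculation gives

$$
\sum_ic_i^2+\varepsilon_0^2\|M^{-1}x\|^2=\|x\|_{M^{-1}}^2\le1,\qquad\mathcal Z[z_k]=\varepsilon_0^2M^{-1}x.
$$

Together with (7), these imply

$$
\sum_i|c_i|\le\min\{\sqrt{5L_kN},\sqrt T\},\qquad\|\mathcal Z[z_k]\|\le\varepsilon_0,\qquad\|\nu_h\|\le4T\sqrt H. \tag{8}
$$

The current $\theta$ satisfies the constraints of all stored batches, whereas $\mathcal B$ flagged the block. Therefore

$$
|\mathcal Z[E_k(\cdot,\theta)]|>\gamma_k-\sqrt{5L_kN\iota}=(5-\sqrt5)\,\iota\sqrt{dL_k}.
$$

The first three terms of (2) equal $z_k^\top w$ for a vector with $\|w\|\le\sqrt{1+2d}$. By (8), their contribution is at most one in absolute value. It follows that

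$$
\Big|\sum_{h\in I_k}\nu_h^\top\theta_h\Big|>\sqrt{L_kN}.
$$

In particular, $I_k$ is nonempty. Since $|I_k|\le L_k$, the selected step satisfies $\sqrt{L_k}\,|\nu_h^\top\theta_h|>\sqrt N$.

The sets $I_k$ are disjoint. Thus every earlier constraint vector $\nu$ at this step came from block $k$ and satisfies $\sqrt{L_k}\,|\nu^\top\theta_h|\le1$. Lemma 3(b) allows fewer than $N$ such updates per step, and hence at most $L_kN$ for the block. ∎

**Lemma 7 (Optimism).** On the good event, $\mathcal P$ is never empty and every round has $v\ge J(\pi^\star)-\varepsilon_0$.

*Proof.* Choose $\theta^\circ\in\Theta^H$ with $\|\theta_h^\circ-\theta_h^\star\|\le\varepsilon_0$ for all $h$. It suffices to show that $\theta^\circ$ is never removed.

Each summand in (2) equals $\max_a(\phi(s_h,a)-\phi_h)^\top\theta_h$, which is $2$-Lipschitz in $\theta_h$. By item 2 of Lemma 5 and (7),

$$
|\mathcal B[E_k(\cdot,\theta^\circ)]|\le\sqrt\iota/2+4H\varepsilon_0\sqrt{HT}\le\sqrt\iota.
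$$

So $\theta^\circ$ survives updates of type (a).

For type (b), Lemma 2 gives $\nu_h^\top\theta_h^\star=\mathcal Z[z_k]^\top u+\mathcal Z[\xi_h^\pi]$. Item 3 is uniform over greedy rules, so it applies to the current $\pi$ on the stored batches too. Using (8),

$$
\begin{aligned}
|\nu_h^\top\theta_h^\circ|
&\le4T\sqrt H\,\varepsilon_0+3\sqrt{dH}\,\varepsilon_0+\frac{1+\sqrt{5L_kN}}{8H\sqrt N}\\
&\le\frac1{4\sqrt H}+\frac1{4\sqrt H}+\frac{\sqrt{L_k}}{2H}\le\frac1{\sqrt{L_k}}.
\end{aligned}
$$

So $\theta^\circ$ survives these updates as well. ∎

### C.3 Bounding the Regret

Work on the good event and consider the first $n$ episodes. Each completed round updates a block. By Lemma 6, there are at most $6HN$ completed rounds and one unfinished round. This proves the bound on the number of policies.

For each round, let $\Delta=v-J(\pi)$. By Lemma 7, an episode of that round has regret at most $\Delta+\varepsilon_0$. The terms $\varepsilon_0$ sum to at most one, and we omit them below.

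**Short rounds.** A round that does not go beyond stage $m_0$ has at most $2\iota m_0$ episodes. All such rounds together cost $\lesssim HN\iota m_0\lesssim\iota^5d^4H^6$.

**Other completed rounds.** Suppose round $j$ stops at stage $m_j>m_0$ with flagged set $\mathcal F_j$. It has at most $3\iota m_j$ episodes. By (5) and item 4, its regret is at most

$$
3\iota\sqrt{m_j}\Big(2+6\iota\sum_{k\in\mathcal F_j}\gamma_k\sigma_{k,j}\Big).
$$

Since $\sum_jm_j\le n$, we have $\sum_j\sqrt{m_j}\le\sqrt{6HNn}$. Cauchy–Schwarz over the pairs $(j,k)$, with Lemma 6 and item 1, gives

$$
\sum_j\sum_{k\in\mathcal F_j}\gamma_k\sigma_{k,j}\sqrt{m_j}
\le\Big(\sum_k6L_kN\gamma_k^2\Big)^{1/2}\Big(\sum_jm_j\sum_k\sigma_{k,j}^2\Big)^{1/2}
\le\sqrt{150\,\iota^3d^2\mathcal L\,Sn}.
$$

Since $H\le\mathcal L$, these rounds cost $\lesssim\iota^{7/2}d\sqrt{\mathcal LSn}$.

**The unfinished round.** We may assume that $\Delta>0$ and that the round has passed stage $m_0$. Let $m$ be its last completed stage. No block was flagged at $m_0$, since the round would have stopped.

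If block $k$ is first flagged at stage $m'>m_0$, item 5 at stage $m'/2$ gives $|\mu_k|\le3\gamma_k\sigma_k/\sqrt{m'}$. Rule (5) failed at stage $m'$, so item 4 gives

$$
\Delta>\frac{6\iota}{\sqrt{m'}}\sum_{k\in\mathcal F(m')}\gamma_k\sigma_k.
$$

The blocks first flagged at $m'$ therefore contribute at most $\Delta/(2\iota)$ to $\sum_k|\mu_k|$. There are at most $\iota$ stages. A block that is never flagged satisfies $|\mu_k|\le2\gamma_k\sigma_k/\sqrt m$. By (4),

$$
\Delta=-\sum_k\mu_k\le\frac\Delta2+\frac2{\sqrt m}\sum_k\gamma_k\sigma_k.
$$

The round has at most $5\iota m$ episodes, including its incomplete stage. Its regret is thus at most

$$
20\iota\sqrt m\sum_k\gamma_k\sigma_k\le100\,\iota^2\sqrt{dHSn}.
$$

Adding the three contributions and using $S\lesssim\iota^2(1+\kappa Kd^2H^3)$ proves the proposition. ∎

## D Proof of Proposition 3

Here $\pi^\star$, $Q^\star$, $V^\star$ and $\theta^\star$ refer to the original MDP.

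**Accuracy of the subroutines.** Apply Proposition 2 with $K=1$, $\mathcal L=H^2$ and $\kappa=1$. Since $\eta\le1/H$, the choice of $n_0$ makes the regret of each call to `SOLVE` at most $\eta n_0/2$. By Azuma's inequality, its average return is within $\eta$ of the optimal value of its input. Its most frequent policy is played at least $n_0/(7HN)$ times, so that policy has suboptimality at most $7HN\eta/2\le\kappa_\star/2$.

In step 3, let $\bar x_{h,i}$ be the expectation of $x_{h,i}$ given the preceding history. Hoeffding's inequality gives

$$
|(x_{h,i}-\bar x_{h,i})^\top\theta_h^\star|\le\eta,\qquad|(x_{h,i}-\bar x_{h,i})^\top w_{h,i}|\le\eta. \tag{9}
$$

There are at most $T$ calls to `SOLVE`, each failing Proposition 2 with probability at most $\delta/(4T)$. There are at most $3dHT$ Azuma and Hoeffding bounds, each failing with probability at most $2e^{-\iota}$. All of these statements hold together with probability at least $1-\delta/2$. We work on that event.

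**Optimal actions survive.** The restrictions $\mathcal M^+$ and $\mathcal M^-$ agree before step $h$ and allow optimal play after it. Their optimal values differ by

$$
\mathbb E^{\pi^-}\big[Q_h^\star(s_h,a_{h,i}^+(s_h))-Q_h^\star(s_h,a_{h,i}^-(s_h))\big]=\bar x_{h,i}^\top\theta_h^\star.
$$

Every added pair therefore satisfies $|x_{h,i}^\top\theta_h^\star-y|\le3\eta$. Hence $\theta_h^\star\in\mathcal C_h$ at all times, and $\mathcal M'$ keeps every optimal action.

**Termination.** An added vector satisfies

$$
x_{h,i}^\top w_{h,i}>\frac{\kappa_\star}{4dH}\ge6\eta\sqrt N.
$$

Every earlier vector $x$ in the same list has $|x^\top w_{h,i}|\le6\eta$. The rescaled vectors $x/(6\eta)$ have norm at most $\sqrt{n_0}\le\sqrt T$, so Lemma 3(b) applies. Each list receives at most $N-1$ pairs. The loop thus runs at most $HN$ times and uses at most $4n_0$ episodes each time.

**Spread.** By maximality of the determinant and Cramer's rule, every element of $\mathcal W_h$ is a combination of $w_{h,1},\dots,w_{h,d}$ with coefficients in $[-1,1]$.

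Let $a$ be allowed at $s$, so that it is greedy for some $\vartheta\in\mathcal C_h$. Since $\theta_h^\star-\vartheta\in\mathcal W_h$,

$$
\begin{aligned}
V_h^\star(s)-Q_h^\star(s,a)
&\le\big(\phi(s,\pi^\star(s))-\phi(s,a)\big)^\top(\theta_h^\star-\vartheta)\\
&\le\sum_{i\le d}\big(\phi(s,a_{h,i}^+(s))-\phi(s,a_{h,i}^-(s))\big)^\top w_{h,i}.
\end{aligned}
$$

At termination, sum this inequality along a trajectory of $\pi^-$ and take expectations. The left side telescopes to $J^\star-J(\pi^-)$. By (9) and the stopping condition,

$$
J^\star-J(\pi^-)\le\sum_{h,i}\bar x_{h,i}^\top w_{h,i}\le\frac{\kappa_\star}4+dH\eta\le\frac{\kappa_\star}2.
$$

The value of $\pi^-$ is within $\kappa_\star/2$ of the worst value in $\mathcal M'$. The spread is therefore at most $\kappa_\star$.

Finally, $\eta^{-2}=\tilde O(d^7H^{10})$ gives $n_0=\tilde O(d^{11}H^{15})$ and $T_0=\tilde O(d^{12}H^{16})$. ∎

## E Proof of Theorem 1

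Each episode has regret at most one, so the claim is immediate if $T<T_0$.

Otherwise, Proposition 3 shows that, with probability at least $1-\delta/2$, pruning costs at most $T_0$ and returns a restriction with optimal value $J^\star$ and spread at most $\kappa_\star$. Condition on such an output. Since $K\le H$, we have $\kappa_\star Kd^2H^3\le1$. Proposition 2 then bounds the remaining regret by $\tilde O(d\sqrt{\mathcal LT}+d^4H^6)$, except with probability $\delta/(4T)$. Hence, with probability at least $1-\delta$,

$$
\operatorname{Reg}(T)=\tilde O\big(d\sqrt{\mathcal LT}+d^{12}H^{16}\big).\qquad\blacksquare
$$
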